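# A Short Proof That the Implicit Lagrangian Characterizes Nonlinear Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Solodov proved that, for any mapping and any penalty parameter greater than one, the implicit Lagrangian is nonnegative and its zeros are exactly the solutions of the nonlinear complementarity problem. We give a proof that consists of ordering two numbers and expanding one square. It needs neither the four cases of the original proof nor the auxiliary maximization problems of the later proof by gap functions. The same lines give the known sharp two-sided bound of the implicit Lagrangian by the squared natural residual.

## 1. Introduction

Given any mapping $F: R^n \to R^n$, the nonlinear complementarity problem asks for an $x \in R^n$ satisfying

$$F(x) \geq 0, \quad x \geq 0, \quad xF(x) = 0. \qquad \text{(NCP)} \tag{1.1}$$

Mangasarian and Solodov [4] associated with this problem the implicit Lagrangian

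$$M(x,\alpha) := xF(x) + \frac{1}{2\alpha}\Big(\|(x-\alpha F(x))_+\|^2 - \|x\|^2 + \|(F(x)-\alpha x)_+\|^2 - \|F(x)\|^2\Big). \tag{1.2}$$

Their main theorem [4, Theorem 2.1] says that for $\alpha > 1$ this function is nonnegative and vanishes exactly at the solutions of NCP. They split each coordinate into four cases and go through these twice, once for the sign and once for the zeros. The converse implication is checked separately.

Two later developments also yield the theorem. Luo, Mangasarian, Ren and Solodov [3], in a study of error bounds for the linear problem, bounded $M$ above and below by multiples of the squared natural residual. Inequality (2.1) below is theirs. Peng [5] recognized $M$ as a difference of two of Fukushima's regularized gap functions [2]. Yamashita, Taji and Fukushima [6] developed this observation into the theory of the D-gap function (see also [1, Section 10.3]), which gives the simplest earlier proof that we know.

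Our contribution is a simpler proof, not a new statement. It rests on the fact that $M$ is unchanged when $x_i$ and $F_i(x)$ are interchanged in any one coordinate. We may therefore replace these two numbers by their maximum and minimum. Expanding one square then leaves a positive multiple of the squared minimum, together with two terms that are too small to cancel it.

Section 2 contains the proof, which uses no outside result, and short derivations of the local properties of $M$ found in [4]. Section 3 compares the proof step by step with the gap function argument. Section 4 concludes.

As for notation, $xy$ is the scalar product of $x, y \in R^n$ and $\|\cdot\|$ is the Euclidean norm. For real $t$ we put $t_+ := \max\{t,0\}$ and $t_+^2 := (t_+)^2$. On vectors the plus function acts componentwise. The natural residual $r(x)$ has components $r_i(x) := \min\{x_i, F_i(x)\}$. Two numbers have minimum zero exactly when both are nonnegative and their product is zero. Since a sum of nonnegative terms vanishes only if every term does,

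$$x \text{ solves NCP} \iff r(x) = 0. \tag{1.3}$$

## 2. Properties of the Implicit Lagrangian

We begin with the main theorem, stated together with the bound that proves it.

**2.1 Theorem** (Mangasarian–Solodov [4], Luo–Mangasarian–Ren–Solodov [3]) Let $F: R^n \to R^n$ be arbitrary and let $\alpha > 1$. For every $x \in R^n$,

$$\frac{\alpha-1}{\alpha}\,\|r(x)\|^2 \;\leq\; M(x,\alpha) \;\leq\; (\alpha-1)\,\|r(x)\|^2. \tag{2.1}$$

In particular, $M(x,\alpha) \geq 0$, with equality if and only if $x$ solves NCP (1.1).

**Proof** The contribution $m_i$ of the $i$th coordinate to $2\alpha M(x,\alpha)$ is symmetric in $x_i$ and $F_i(x)$. Call these two numbers $a$ and $b$, ordered so that $a \geq b = r_i(x)$. Applying $t_+^2 = t^2 - (-t)_+^2$ to $t = a - \alpha b$ gives

$$
\begin{aligned}
m_i &= 2\alpha ab - a^2 - b^2 + (a-\alpha b)_+^2 + (b-\alpha a)_+^2\\
&= (\alpha^2-1)\,b^2 - (\alpha b-a)_+^2 + (b-\alpha a)_+^2 .
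\end{aligned}
\tag{2.2}
$$

Because $a \geq b$, both $\alpha b - a$ and $b - \alpha a$ are at most $|\alpha b - b|$. Each of the last two squares therefore lies between $0$ and $(\alpha-1)^2 b^2$, and so

$$2(\alpha-1)\,b^2 \;\leq\; m_i \;\leq\; 2\alpha(\alpha-1)\,b^2 .$$

Summing over $i$ and dividing by $2\alpha$ gives (2.1). The last assertion follows by (1.3). $\square$

Neither constant in (2.1) can be improved. For $n = 1$, the lower bound is attained when $x = F(x) = 1$ and the upper bound when $x = F(x) = -1$.

The rest of this section is not needed for Theorem 2.1. It shows that the local results of [4, Section 2] follow without differentiating formula (1.2).

**2.2 Corollary** ([4, Corollary 2.2]) Let $\alpha > 1$, let $\bar x$ solve NCP (1.1), and let $F$ be differentiable at $\bar x$. Then $M(\cdot,\alpha)$ is differentiable at $\bar x$ with zero gradient.

**Proof** Since $r(\bar x) = 0$,

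$$|r_i(x)| \leq \max\{|x_i - \bar x_i|,\ |F_i(x) - F_i(\bar x)|\} = O(\|x - \bar x\|).$$

By (2.1), $M(\bar x,\alpha) = 0$ and $M(x,\alpha) = O(\|x-\bar x\|^2)$ as $x \to \bar x$. $\square$

Next comes local uniqueness [4, Theorem 2.3]. One derivative of $F$ is enough, where [4] assumes two.

**2.3 Theorem** Let $\alpha > 1$, let $\bar x$ solve NCP (1.1) with $\bar x + F(\bar x) > 0$, and let $F$ be differentiable at $\bar x$. Let $A$ be the $n \times n$ matrix whose $i$th row is $\nabla F_i(\bar x)$ if $F_i(\bar x) = 0$, and the $i$th unit vector if $\bar x_i = 0$. If $A$ is nonsingular, then $M(\bar x,\alpha) = 0$ and, for some $\gamma > 0$,

$$M(x,\alpha) \geq \gamma\|x - \bar x\|^2 \quad \text{for all } x \text{ near } \bar x.$$

Thus $\bar x$ is an isolated global minimizer of $M(\cdot,\alpha)$.

**Proof** For each $i$, one of $\bar x_i$ and $F_i(\bar x)$ is zero and the other is positive. By continuity of $F$ at $\bar x$, for $x$ near $\bar x$ we have $r_i(x) = F_i(x)$ if $F_i(\bar x) = 0$, and $r_i(x) = x_i$ if $\bar x_i = 0$. Hence

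$$r(x) = A(x - \bar x) + o(\|x - \bar x\|).$$

As $A$ is nonsingular, $\|r(x)\|$ is at least a positive multiple of $\|x - \bar x\|$ near $\bar x$. Now apply Theorem 2.1. $\square$

**2.4 Remark** In the setting of Theorem 2.3 we have $a > b = 0$ in every coordinate at $\bar x$. The quantities $\alpha b - a$ and $b - \alpha a$ are then negative at $\bar x$ and stay negative nearby. So (2.2) gives

$$M(x,\alpha) = \tfrac12\big(\alpha - \tfrac1\alpha\big)\|r(x)\|^2 \quad \text{for } x \text{ near } \bar x.$$

If $F$ is also twice differentiable at $\bar x$, this yields $\nabla^2 M(\bar x,\alpha) = (\alpha - \frac1\alpha)A^TA$, which is formula (2.11) of [4].

## 3. Comparison with the Gap Function Proof

To make the comparison concrete, we write out the argument of [5, 6] for the orthant, keeping only what is needed to determine the sign and zeros of (1.2). It has four steps.

(i) For $c > 0$, introduce the regularized gap function [2]

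$$f_c(x) := \max_{y \geq 0}\Big\{F(x)(x-y) - \frac c2\|x-y\|^2\Big\}. \tag{3.1}$$

Complete the square and project onto the orthant. This gives the maximizer $y_c = (x - F(x)/c)_+$ and the value

$$f_c(x) = \frac1{2c}\Big(\|F(x)\|^2 - \|(F(x) - cx)_+\|^2\Big). \tag{3.2}$$

(ii) Rewrite (1.2) as

$$2\alpha M(x,\alpha) = (\alpha^2-1)\|F(x)\|^2 - \|(\alpha F(x) - x)_+\|^2 + \|(F(x) - \alpha x)_+\|^2, \tag{3.3}$$

and compare with (3.2) to find that $M(x,\alpha) = f_{1/\alpha}(x) - f_\alpha(x)$.

(iii) Use $y_\alpha$ as a trial point for $f_{1/\alpha}$, and $y_{1/\alpha}$ as a trial point for $f_\alpha$, to obtain

$$\tfrac12\big(\alpha - \tfrac1\alpha\big)\|x - y_\alpha\|^2 \;\leq\; M(x,\alpha) \;\leq\; \tfrac12\big(\alpha - \tfrac1\alpha\big)\|x - y_{1/\alpha}\|^2. \tag{3.4}$$

(iv) Use the fact that, for each $c > 0$, $x = y_c$ if and only if $x$ solves NCP.

Step (iii) is short, but it applies to the function (1.2) only after steps (i) and (ii). Identity (3.3) is (2.2) summed over the pairs $(a,b) = (x_i, F_i(x))$ without ordering them. The algebra in (2.2) is thus implicit in Peng's representation, and we claim no novelty for it. Step (iv) is a scaled form of (1.3).

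The saving comes from ordering each pair before using the identity. The functions $f_c$, their maximizers and values, the difference representation and the two trial point comparisons are all replaced by the observation that

$$\max\{\alpha b - a,\ b - \alpha a\} \leq (\alpha - 1)|b| \quad \text{when } a \geq b.$$

In addition, (3.4) has a different parameter-dependent residual on each side, so a further argument is needed to compare $M$ with $\|r(x)\|^2$. The proof in Section 2 gives that comparison directly and with the best constants.

## 4. Concluding Remarks

For arbitrary $F$ and $\alpha > 1$, the sign of the implicit Lagrangian, its zeros and its sharp bounds by the natural residual all follow from the single expansion (2.2). The proof uses the coordinatewise order of $R^n$, which is the setting of [4]. The gap function method remains the more general tool, since it also treats variational inequalities over arbitrary closed convex sets.

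Ordering the arguments of a symmetric function is a standard device, but we know of no earlier proof of Theorem 2.1 that combines it with (2.2) in this way. Our account of [1, 2, 3, 5, 6] relies on recollection, abstracts and later citations rather than a fresh reading of the full texts. No proof in Section 2 depends on them.
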